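# Langevin Monte Carlo Thompson Sampling Explores in Bursts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how Langevin Monte Carlo Thompson Sampling (LMC-TS) behaves on a single bandit instance when its inner loop is too short to mix. Suppose that round $t$ uses step size $\eta_0/t$ and of order $t^\gamma$ steps, where $\gamma<1$. On every nondegenerate finite set of unit arms, the regret almost surely exceeds $(T^{1-\gamma}/\log T)^{1/3}$ infinitely often, so logarithmic regret is impossible. For orthonormal arms this rate is tight up to logarithms. For orthonormal arms and a constant number of steps, we find the exact almost sure envelope. Each suboptimal arm is explored in only $\frac12\log^*T+O(1)$ bursts, and its number of pulls oscillates forever between explicit multiples of $\log\log T$ and $(T\log\log^*T)^{1/3}$. With a constant number of steps, the expected regret is $T^{1-o(1)}$ whenever some suboptimal arm has a positive mean.

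## 1 Introduction

A bandit algorithm must keep returning to arms that look inferior, in case it has misjudged them. Thompson sampling (Thompson, 1933) does so at a very steady pace. On a Gaussian bandit with unit variance, the number of pulls of an arm with gap $\Delta$ is almost surely asymptotic to $2\log T/\Delta^2$ (Fan and Glynn, 2022).

Xu et al. (2022) replaced the posterior draw by a few noisy gradient steps, started from the parameter of the previous round. They gave two schedules for the resulting algorithm, LMC-TS. In their regret theorem, the number of steps in round $t$ is proportional to the condition number $\kappa_t$ of the design matrix, which can be of order $t$. Their simulations use step size $\eta_0/t$, a constant temperature and 100 steps per round. With this second schedule, LMC-TS beat exact linear Thompson sampling on a fixed set of 50 arms.

On a fixed arm set, a successful run makes $\kappa_t$ diverge, so the second schedule eventually stops mixing. It defines an exploration rule of its own, and we ask what replaces the logarithmic law for that rule. To our knowledge, no instance-dependent rate for LMC-TS is known.

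**Our approach:** We follow the iterate as a slowly moving particle. A neglected arm takes a very long time to come to the top. Once it does, the small step size keeps it there long after the data have shown it to be bad. These surplus pulls then postpone its next visit enormously.

**Contributions.**

- On every nondegenerate finite set of unit arms, $t^\gamma$ steps per round force an almost sure regret exponent of at least $(1-\gamma)/3$. This holds even if the temperature rises polynomially. For orthonormal arms we prove a matching upper bound.
- For orthonormal arms and a constant number of steps, we determine the lower and upper envelopes of the pull counts with exact constants, as well as the number of bursts.
- For a constant number of steps and any constant temperature, we prove that the expected regret is nearly linear, provided some suboptimal arm has a positive mean.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$ and $y_+=\max\{y,0\}$. The iterated logarithm $\log^*T$ is the number of logarithms needed to bring $T$ down to at most 1. The letters $C,c$ denote positive deterministic constants. They may depend on the instance and the tuning parameters, but not on time.

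## 2 Preliminary

**Linear Bandits with a Fixed Arm Set.** The arm set is $\mathcal X\subset\mathbb R^d$, and the $j$-th pull of arm $x$ returns $x^\top\theta^*+\xi_{x,j}$. Let $x_*$ be the best arm, let $\Delta_x=(x_*-x)^\top\theta^*$, and let $N_x(t)$ count the pulls of $x$ in rounds $1,\dots,t$. The regret is the random variable $R(T)=\sum_x\Delta_xN_x(T)$.

**Langevin Monte Carlo Thompson Sampling.** Let $x_s$ and $r_s$ be the arm and reward of round $s$. Put $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$ and $b_t=\sum_{s<t}r_sx_s$. The loss $L_t(\theta)=\sum_{s<t}(x_s^\top\theta-r_s)^2+\lambda\|\theta\|^2$ has gradient $2(V_t\theta-b_t)$.

With step size $\eta_t$ and inverse temperature $\beta_t$, round $t$ starts from $\theta_{t-1}$, where $\theta_0=0$, and performs $K_t$ steps of

$$\theta\leftarrow\theta-h_t(V_t\theta-b_t)+\sqrt{h_t/\beta_t}\,\zeta,\qquad h_t=2\eta_t.\tag{1}$$

Each step uses a fresh $\zeta\sim\mathcal N(0,I)$. The result is $\theta_t$, and the algorithm plays $x_t=\arg\max_{x\in\mathcal X}x^\top\theta_t$. We study the schedules

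$$\eta_t=\eta_0/t,\qquad K_t=\lceil Kt^\gamma\rceil,\qquad K\in\{1,2,\dots\},\quad 0\le\gamma<1.\tag{2}$$

Unless stated otherwise, $\beta_t=\beta$ is constant. The simulations of Xu et al. (2022) have $\gamma=0$ and $K=100$.

## 3 The Langevin Clock

Round $t$ advances the underlying diffusion by time $H_t=K_th_t\asymp t^{\gamma-1}$. We call $S_t=\sum_{s\le t}H_s$ the clock. When $\gamma=0$, it reads only $2\eta_0K\log t+O(1)$.

The effect is easiest to see for orthonormal arms, which encode a multi-armed bandit. After a rotation and the removal of unused coordinates, these arms are the standard basis vectors. We label them $1,\dots,d$ and their means $\mu_1,\dots,\mu_d$, with arm 1 the best. Let $\hat\mu_a(n)$ be the sum of the first $n$ rewards of arm $a$, divided by $\lambda+n$. With $n=N_a(t-1)$, coordinate $a$ of (1) is

$$\theta^a\leftarrow\theta^a-h_t(\lambda+n)\big(\theta^a-\hat\mu_a(n)\big)+\sqrt{h_t/\beta}\,\zeta^a.\tag{3}$$

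Composing the $K_t$ steps, under the step size condition of Assumption 4.1 below, gives

$$\theta^a_t=\theta^a_{t-1}-\alpha_t\big(\theta^a_{t-1}-\hat\mu_a(n)\big)+\omega_t,\qquad 1-e^{-H_tn}\le\alpha_t\le1.\tag{4}$$

Given the past, $\omega_t$ is a centered Gaussian with variance at most $H_t/\beta$. The next two subsections are heuristic and explain the scales in our theorems.

### 3.1 Implication to Waiting Times

Between pulls, $\theta^a$ is close to an Ornstein–Uhlenbeck process with variance $1/(2\beta n)$. Climbing by $\Delta_a$ takes clock time about $e^{\beta\Delta_a^2n}$. When $\gamma=0$, the next pull therefore comes near round $\exp\exp(\beta\Delta_a^2n)$.

### 3.2 Implication to Burst Sizes

Suppose that a rarely played arm reaches the top in round $t$. Over $m$ rounds, the noise moves $\theta^a$ by about $\sqrt{mH_t/\beta}$, while $m$ new pulls push it down by about $H_t\Delta_am^2$. These are equal when $m$ is

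$$m_t=(\beta\Delta_a^2H_t)^{-1/3}.\tag{5}$$

So the arm should be pulled about $m_t$ times before the gradient removes it.

## 4 Theoretical Analysis of LMC-TS on a Fixed Instance

The following assumption and the schedule (2) are in force throughout.

**Assumption 4.1.** The set $\mathcal X$ consists of finitely many unit vectors, at least two. The best arm is unique and $-x_*\notin\mathcal X$. The $\xi_{x,j}$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The parameters $\lambda,\eta_0>0$ satisfy $4\eta_0\max\{1,\lambda\}\le1$.

The last condition gives $h_tV_t\preceq I/2$. Equivalently, $\eta_t$ is at most the step size in the theorem of Xu et al. (2022). We begin with two lower bounds for general arm sets.

**Theorem 4.2.** Let $\beta_t$ be any nonincreasing positive sequence with $\inf_t\beta_{2t}/\beta_t>0$. Almost surely,

$$\limsup_{T\to\infty}\frac{R(T)}{(T^{1-\gamma}/\log T)^{1/3}}=\infty.$$

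Markov's inequality along $T=2^j$ then gives $\limsup_T\log\mathbb ER(T)/\log T\ge(1-\gamma)/3$ as well. Any run with regret $t^{o(1)}$ has $\kappa_t=t^{1-o(1)}$. So among the schedules (2), saving any power of $t$ over $\kappa_t$ steps makes the regret polynomial on every instance.

**Theorem 4.3.** Let $\gamma=0$, and suppose that some suboptimal arm has a positive mean. For all large $T$,

$$\mathbb ER(T)\ge T\exp\big(-C(\log\log T)^4\big).$$

The exponent in Theorem 4.2 cannot be increased.

**Theorem 4.4.** If the arms are orthonormal, then almost surely $R(T)=O\big((T^{1-\gamma}\log T)^{1/3}\big)$.

For a constant number of steps, we can describe the sample paths exactly.

**Theorem 4.5.** Let the arms be orthonormal and let $\gamma=0$. Almost surely, every suboptimal arm $a$ satisfies

$$\liminf_{T\to\infty}\frac{N_a(T)}{\log\log T}=\frac1{\beta\Delta_a^2},\qquad\limsup_{T\to\infty}\frac{N_a(T)}{(T\log\log^*T)^{1/3}}=\Big(\frac4{\beta\eta_0K\Delta_a^2}\Big)^{1/3}.$$

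All but finitely many pulls of arm $a$ lie in intervals $[\tau_k,\tau_k+\tau_k/\log\tau_k]$, where $\log^*\tau_k=2k+O(1)$. Moreover,

$$\limsup_{T\to\infty}\frac{R(T)}{(T\log\log^*T)^{1/3}}=\Big(\frac{4\max_a\Delta_a}{\beta\eta_0K}\Big)^{1/3}.$$

With two orthonormal arms of positive mean and $\gamma=0$, the regret thus has three exponents. The ratio $\log R(T)/\log T$ has lower limit $0$ and upper limit $1/3$, while $\log\mathbb ER(T)/\log T\to1$.

**Remark 4.6.** For multi-armed bandits, Mazumdar et al. (2020) and Wang et al. (2025) obtain logarithmic regret with a bounded number of Langevin steps per round. Their algorithms keep one chain per arm and scale its step to that arm's own count. LMC-TS uses one step size for all directions, and the most played arm forces it to be small. Theorem 4.2 shows that their guarantee cannot extend to this design. Phan et al. (2019) construct approximate posteriors that cause linear regret. Our lower bounds concern the error that the Langevin chain itself makes.

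**Remark 4.7.** The closest pathwise results concern samplers that draw afresh in each round (Fan and Glynn, 2022; Han, 2026). For $\lambda=\sigma=1$ and $\beta=1/2$, exact sampling from $e^{-\beta L_t}$ gives $N_a(T)/\log T\to2/\Delta_a^2$. The lower envelope in Theorem 4.5 is this law with $T$ replaced by the clock. The upper envelope has no counterpart there. Cowan and Katehakis (2020) showed that almost sure regret can be sublogarithmic. Theorem 4.3 uses misleading early rewards, in the manner of Lai and Robbins (1985) and Fan and Glynn (2021).

**Remark 4.8.** The key estimate, Lemma A.8, says that a burst exceeds $um_t$ with probability $e^{-(1+o(1))u^3/8}$. The same tail is known for components of the critical random graph (Pittel, 2001), which correspond to excursions of Brownian motion with parabolic drift (Aldous, 1997). Nachmias and Peres (2010) bound such tails by exponential martingales, as we do. Here the drift grows only while the process is positive, much as in the inert drift model of Knight (2001). We must therefore control all returns to the positive half-line together.

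## 5 Conclusions

With a short inner loop, LMC-TS concentrates its exploration in bursts, and $t^\gamma$ steps per round cost a regret exponent of $(1-\gamma)/3$. We proved this as a lower bound for all arm sets in Assumption 4.1, and as an upper bound for orthonormal arms only. For other arm sets, one burst can trigger another, and the matching upper bound remains open.

Our results are asymptotic and we report no experiments. They are compatible with good performance at the horizon $10^4$ simulated by Xu et al. (2022). They do not apply to the schedule of that paper's theorem.

## A Proof of the Main Theorems

Let $\mathcal F_t$ be generated by all iterates and rewards through round $t$. Let $\mathcal G_t$ contain in addition the whole table $(\xi_{x,j})$. Later Langevin noise is independent of $\mathcal G_t$.

The word "iterate" includes the intermediate steps of a round. A *copy* from round $s$ uses the same noise as the real process, but chooses its arms after round $s$ by another rule. The lemmas of this section are proved in Appendix B.

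### A.1 General Arm Sets

Let $M_t$ count the suboptimal pulls through round $t$, and put $\Lambda_t=\sqrt{\log t/\beta_t}$. Lemmas A.1 and A.3 allow any nonincreasing $\beta_t$.

**Lemma A.1.** Almost surely, for all large $t$, we have $|\sum_{j\le n}\xi_{x,j}|\le C\sqrt{n\log t}$ for all $x$ and $n\le t$. Moreover, in rounds $1,\dots,t$, every $\zeta$ has norm at most $C\sqrt{\log t}$ and every iterate has norm at most $C\Lambda_t$.

**Lemma A.2.** Let $0<h_{\tau+1}w\le1/2$. Let the scalar $Z$ start from 0 after round $\tau$ and follow $Z\leftarrow(1-h_tw)Z+\sqrt{h_t/\beta}\,\zeta$ in every later step. If $\rho$ is the product of the factors $1-h_tw$ so far, then

$$\frac{1-\rho^2}{2\beta w}\le\operatorname{Var}Z\le\frac1{\beta w}.$$

Suppose also that $h_{\tau+1}w\le\varepsilon\le1/10$ and $\tau\le s<T$. Then $|Z|>y$ at some step of rounds $s+1,\dots,T$ with probability at most

$$2\big(1+w(S_T-S_s)/\varepsilon\big)\,e^{-(1-5\varepsilon)\beta wy^2}.\tag{6}$$

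**Lemma A.3.** Almost surely, $M_t\to\infty$.

*Proof of Theorem 4.2.* Let $f(t)=(t^{1-\gamma}/\log t)^{1/3}$ and fix $A>0$. It suffices to show that $\mathcal E=\{M_t\le Af(t)\text{ for all large }t\}$ is a null event. Constants may depend on $A$.

For an iterate $\theta$ of round $t$, put $u=x_*^\top(\theta-\theta^*)$. Let $N_*$ and $\Xi_*$ be the count and the total reward noise of $x_*$ so far. By Lemma A.1,

$$V_t\theta-b_t=(N_*u-\Xi_*)x_*+q,\qquad\|q\|\le C(1+M_t)\Lambda_t.\tag{7}$$

On $\mathcal E$, eventually $h_tN_*\in[\eta_0,1/2]$ and $M_t\le\sqrt t$. One step then maps $|u|$ to at most $(1-\eta_0)|u|+C\Lambda_t/\sqrt t$. Iterating from round $t/2$ gives

$$|x_*^\top(\theta_t-\theta^*)|\le C\Lambda_t/\sqrt t.\tag{8}$$

Suppose that a suboptimal arm $x$ is played in a late round $t$, so that $(x-x_*)^\top\theta_t\ge0$. Put $z=x-(x^\top x_*)x_*$, which is nonzero, and $n=\lceil2Af(t)\rceil$. Let $G_s$ be the inner product of $z$ with the total noise injected in rounds $t+1,\dots,s$. Since $z\perp x_*$, equations (7) and (8) show that on $\mathcal E$, for $t<s\le t+2n$,

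$$(x-x_*)^\top\theta_s\ge G_s-Cn^2H_t\Lambda_t-C\Lambda_t/\sqrt t\ge G_s-C_0\sqrt{nH_t/\beta_t}.$$

The last step uses $n^3H_t\log t\le C$ and $\log t\le CtnH_t$.

Let $F_t$ be the event that $G_s>C_0\sqrt{nH_t/\beta_t}$ for all $s\in(t+n,t+2n]$. Given $\mathcal F_t$, the increments of $G$ are independent centered Gaussians with variances of order $H_t/\beta_t$. Hence $\mathbb P(F_t\mid\mathcal F_t)\ge c$.

By Lemma A.3, we can choose an infinite sequence of stopping times at which suboptimal arms are played and whose windows $(t,t+2n]$ are disjoint. By Lemma C.1, $F_t$ occurs at infinitely many of them. On $\mathcal E$, each late occurrence gives $M_{t+2n}\ge n>Af(t+2n)$. This contradicts the definition of $\mathcal E$. ∎

*Proof of Theorem 4.3.* We may assume that the arms span $\mathbb R^d$, because the orthogonal complement affects no decision. Let $x'$ be a suboptimal arm with mean $\mu'>0$, and put $\theta'=\mu'x'$. Then $x'$ is the unique greedy arm on a ball of some radius $r\le1$ around $\theta'$. Likewise, each arm $x$ is the unique greedy arm near the parameter $x$.

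Put $n=\lceil A\log\log T\rceil$ and $s=n^2$, for a large constant $A$. Let $E$ be the following event:

- in rounds $1,\dots,s$, each arm other than $x'$ is played exactly $n$ times;
- each reward in these rounds is within $1/s$ of $x_t^\top\theta'$;
- $\|\theta_s-\theta'\|\le1/n$.

We can force $E$ by placing each iterate in a prescribed ball of radius $1/n$ and each reward in a prescribed interval. Along such a path, each step (1) has bounded mean and variance in $[c/s,C]$. Each requirement therefore has conditional probability at least $e^{-Cs}$, and $\mathbb P(E)\ge e^{-Cs^2}$.

On $E$, consider the copy from round $s$ that always plays $x'$. Write $\theta-\theta'=ux'+y$ with $y\perp x'$, and put $V'=\lambda I+n\sum_{x\ne x'}xx^\top$. Then

$$V_t\theta-b_t=V'(\theta-\theta')+(N'u-\Xi)x'+q.$$

Here $\|q\|\le C$, the count $N'$ of $x'$ is at least $t/2$, and $\Xi$ is the total reward noise after round $s$. With probability $1-o(1)$, we have $|\Xi|\le C\sqrt{t\log t}$ and $\|\zeta\|\le C\sqrt{\log t}$ in all rounds $t>s$.

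Until the copy leaves the ball, one step maps $|u|$ to at most $(1-\eta_0)|u|+C\sqrt{\log t/t}$. Hence $u=o(1)$ uniformly.

The compression of $V'$ to the orthogonal complement of $x'$ has eigenvalues $w\in[cn,Cn]$. In its eigenbasis, each coordinate of $y$ follows the recursion of Lemma A.2 with an added term $h_t\cdot o(n)$. It therefore differs from the corresponding $Z$ by $o(1)$. By (6), some $|Z|$ exceeds $r/(2\sqrt d)$ by round $T$ with probability at most $Cne^{-cn}\log T$. This tends to zero if $A$ is large.

So with conditional probability $1-o(1)$, the copy stays in the ball and coincides with the real process through round $T$. Thus $\mathbb ER(T)\ge c(T-s)e^{-Cn^4}$. ∎

### A.2 Orthonormal Arms

Let $I_a(n)$ be the smallest closed interval containing $\{\hat\mu_a(j):j\ge n\}$. It is $\mathcal G_0$-measurable and shrinks to $\mu_a$. Put $\delta_t=(\log t)/\sqrt t$ and $X^a_t=\theta^a_t-\mu_1$.

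Past arms depend on past noise, so the iterates need not be Gaussian. We compare them with Gaussian processes instead.

**Lemma A.4.** Let $\tau$ be a finite stopping time and let $n_a\le N_a(\tau)$ be $\mathcal G_\tau$-measurable. Put $w_a=\lambda+n_a$ and $D^a_t=\operatorname{dist}(\theta^a_t,I_a(n_a))$. On an enlarged probability space,

$$D^a_t\le e^{-w_a(S_t-S_\tau)}D^a_\tau+|Z^a_t|\qquad\text{for all }a\text{ and }t\ge\tau.$$

Given $\mathcal G_\tau$, the $Z^a$ are independent processes as in Lemma A.2, with $w=w_a$. The same holds for copies.

**Lemma A.5.** The following hold almost surely.

(a) For all large $t$, if $s<t$ and $N_a(s)(S_t-S_s)\ge\log t$, then $|\theta^a_t-\mu_a|\le C\sqrt{\log t/N_a(s)}$.

(b) Every arm is played infinitely often.

(c) $N_1(t)/t\to1$, and $|X^1_t|\le\delta_t$ for all large $t$.

*Proof of Theorem 4.4.* Let $a\ne1$. By Lemma A.5(b), the estimate of arm $a$ is eventually below $\mu_1-3\Delta_a/4$. The map (4) is nondecreasing in $\theta^a_{t-1}$, so for large $t$,

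$$X^a_t\le\max\{X^a_{t-1},-\Delta_a/2\}-\alpha_t\Delta_a/4+\omega_t.\tag{9}$$

By Lemma C.2 and a union bound, almost surely for all large $T$, every sum of $l$ consecutive $\omega_i$ in $[T,4T]$ is at most $C\sqrt{lH_T\log T}$. Define

$$\phi_k(l)=C\sqrt{lH_T\log T}-ckH_Tl.$$

Suppose that $T\le s<t\le4T$, $N_a(s)\ge k$ and $kH_T\le1$. Iterating (9) gives

$$X^a_t\le\max\Big\{X^a_s+\phi_k(t-s),\ -\Delta_a/2+\max_{l\le t-s}\phi_k(l)\Big\}.\tag{10}$$

Let $n=\lceil L(\log T/H_T)^{1/3}\rceil$ for a large constant $L$, and let $y=\sqrt{nH_T\log T}$. Then $\delta_T\le y=o(1)$ and $n^2H_T\ge L^{3/2}y$. Also $\sup_l\phi_n(l)=O(\log T/n)=o(1)$. We use (10) twice.

1. Suppose that arm 1 is played in round $s\in[T,3T]$. Then $X^a_s\le y$ for all $a\ne1$. Taking $k=0$ gives $X^a_t\le C_1y$ for the next $2dn$ rounds, with $C_1$ independent of $L$.
2. Suppose that $s\ge T$, $N_a(s)\ge n$ and $X^a_s\le C_1y$. For $l\ge n$ and large $L$, we have $\phi_n(l)\le(C-cL^{3/2})y<-(C_1+1)y$. So $X^a_t<-y$ on $[s+n,4T]$, and arm $a$ is not played there.

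By the second statement, arm $a$ is played at most $2n$ times in any subinterval of $[T,4T]$ on which $X^a\le C_1y$. In particular, the $2dn$ rounds of the first statement contain another pull of arm 1.

Arm 1 is played somewhere in $[T,2T]$, by Lemma A.5(c). By induction, $X^a\le C_1y$ throughout $[2T,3T]$, and arm $a$ is played there at most $2n$ times. Summing over geometrically growing intervals proves the theorem. ∎

This proof also shows that almost surely

$$\limsup_{t\to\infty}X^a_t\le0.\tag{11}$$

### A.3 A Constant Number of Steps

From now on, the arms are orthonormal and $\gamma=0$.

**Lemma A.6.** Almost surely, $\liminf_TN_a(T)/\log\log T\ge1/(\beta\Delta_a^2)$ for every $a\ne1$.

**Lemma A.7.** Fix an integer $L\ge2$. Almost surely, for all large $t$, at most one arm $a\ne1$ has $X^a_s\ge-\Delta_a/10$ for some $s\in[t,Lt]$.

Fix $a\ne1$ and drop it from $X,N,I,\Delta$. Call round $t$ *regular* if all of the following hold:

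- arm $a$ is played if $X_t>\delta_t$;
- arm $a$ is not played if $X_t<-\delta_t$;
- $|\omega_t|\le\delta_t$.

By Lemmas A.5(c) and A.7 and the Gaussian tail bound, almost surely all late rounds are regular. Put $t^+=t+\lfloor t/\log t\rfloor$ and $B_t=N(t^+)-N(t)$. Let $\mathcal R_t$ be the event that rounds $t+1,\dots,t^+$ are regular, and recall $m_t$ from (5).

**Lemma A.8 (Size of a burst).** Fix $\varepsilon\in(0,1/10)$. There is $u_0$ such that the following holds for all large $t$ and all $u\in[u_0,\log\log t]$. Suppose that

$$|X_t|\le3\delta_t,\qquad N(t)\le t^{1/4},\qquad I(N(t))\subset[\mu_a-\varepsilon\Delta/4,\ \mu_a+\varepsilon\Delta/4].$$

Then, conditionally on $\mathcal G_t$:

(a) $\mathbb P\big(\mathcal R_t\text{ and }N(t+\lceil m_t\rceil)\le t^{1/4}\big)\le Ct^{-1/30}$;

(b) $\mathbb P(\mathcal R_t^c\text{ or }B_t\ge um_t)\ge e^{-(1+3\varepsilon)u^3/8}$;

(c) $\mathbb P(\mathcal R_t\text{ and }B_t\ge um_t)\le e^{-(1-3\varepsilon)u^3/8}$.

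*Proof of Theorem 4.5.* Consider the rounds $t\ge3$ in which arm $a$ is played and was not played in round $t-1$. There are infinitely many, by Lemma A.5(b). Let $\tau_1$ be the first, and let $\tau_{k+1}$ be the first after $\tau_k^+$. Put $n_k=N(\tau_k^+)$, so that $n_k\ge k$. All claims below hold almost surely for large $k$.

**Each burst is long.** Regularity and (9) give $|X_{\tau_k}|\le3\delta_{\tau_k}$. The series $\sum_k\tau_k^{-1/30}$ converges, because $[2^j,2^{j+1})$ contains $O(j)$ of the $\tau_k$. So Lemma A.8(a) gives $N(\tau_k+\lceil m_{\tau_k}\rceil)>\tau_k^{1/4}$. This conclusion is trivial when the hypothesis $N(\tau_k)\le\tau_k^{1/4}$ fails. Together with Theorem 4.4,

$$\tau_k^{1/4}\le n_k\le\tau_k^{1/2}.$$

By Lemma A.5(a), $\theta^a_{\tau_k^+}=\mu_a+o(1)$. Thus arm $a$ is not played in round $\tau_k^+$, and $\tau_{k+1}$ is its next pull.

**The wait between bursts.** Apply Lemma A.4 at time $\tau_k^+$ with $n_a=n_k$. A further pull requires $|Z^a|>(1-\varepsilon)\Delta$. By (6), the conditional probability that this happens by round $\exp\exp((1-8\varepsilon)\beta\Delta^2n_k)$ is at most $Cn_ke^{-\varepsilon\beta\Delta^2n_k}$. These bounds are summable. Lemma A.6 at $T=\tau_{k+1}-1$ bounds the wait from the other side. Hence

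$$\log\log\tau_{k+1}\sim\beta\Delta^2n_k.$$

So the lower bound of Lemma A.6 is attained along $T=\tau_{k+1}-1$.

It also follows that $\tau_k^{1/5}\le\log\log\tau_{k+1}\le\tau_k$. The upper bound gives $\log^*\tau_{k+1}\le\log^*\tau_k+2$. The lower bound gives $\log^*(\tau_{k+1}^{1/6})\ge\log^*(\tau_k^{1/6})+2$. Therefore $\log^*\tau_k=2k+O(1)$.

**The upper envelope.** Now $N(\tau_k)=n_{k-1}+1=O(\log\log\tau_k)$, so all hypotheses of Lemma A.8 hold at $\tau_k$. With $u^3=8\log k/(1-4\varepsilon)$, the bounds in part (c) are summable. With $u^3=8\log k/(1+3\varepsilon)$, the bounds in part (b) are not. Applying Lemma C.1 and letting $\varepsilon\to0$ gives

$$\limsup_{k\to\infty}\frac{n_k}{m_{\tau_k}(8\log k)^{1/3}}=1.$$

Here $8m_t^3=4t/(\beta\eta_0K\Delta^2)$ and $\log k\sim\log\log^*\tau_k$. We have $N(T)\le n_k$ on $[\tau_k,\tau_{k+1})$, with equality at $\tau_k^+\sim\tau_k$. This gives the upper limit of $N_a(T)$.

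**The total regret.** An arm with the largest gap gives the lower bound on the upper limit. By Lemma A.7, at most one suboptimal arm is played in $[T/L,T]$. The others contribute at most $CL^{-1/3}(T\log\log^*T)^{1/3}$ to $R(T)$. Letting $L\to\infty$ finishes the proof. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

Rounds $1,\dots,t$ contain $O(t^2)$ steps. By Gaussian tails and a union bound, the claims about $\xi$ and $\zeta$ fail with probability $O(t^{-2})$.

Condition on a table that satisfies the claim about $\xi$. For $s\le t$, put

$$g_s=b_s-V_s\theta^*=\sum_xx\sum_{j\le N_x(s-1)}\xi_{x,j}-\lambda\theta^*.$$

Since $N_x(s-1)\|x\|^2_{V_s^{-1}}\le1$, we have $\|g_s\|^2_{V_s^{-1}}\le C\log t$.

A step of round $s$ maps $e=\theta-\theta^*$ to a Gaussian vector $e'$ with mean $\bar e=(I-h_sV_s)e+h_sg_s$. Convexity of the square, applied in an eigenbasis of $V_s$, gives

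$$\|\bar e\|^2\le(1-h_s\lambda)\|e\|^2+h_s\|g_s\|^2_{V_s^{-1}}.\tag{12}$$

Put $p=\beta_t\lambda/4$ and $\nu=h_s\lambda/2\le1/4$. The covariance of $e'$ is at most $(h_s/\beta_t)I$. So, given the past,

$$\mathbb Ee^{p\|e'\|^2}\le(1-\nu)^{-d/2}e^{p\|\bar e\|^2/(1-\nu)}\le e^{(1-\nu)p\|e\|^2+\nu C\log t}\le(1-\nu)e^{p\|e\|^2}+\nu t^C.$$

By induction, $\mathbb Ee^{p\|e\|^2}\le t^C$ at every step. By Markov's inequality and a union bound, the claim about the iterates fails with probability $O(t^{-2})$. The Borel–Cantelli lemma finishes the proof. ∎

### B.2 Proof of Lemma A.2

A step with parameter $h$ maps the variance $v$ to $v'=(1-hw)^2v+h/\beta$. Since $h\le h_{\tau+1}$, induction gives $v\le1/(\beta w(2-h_{\tau+1}w))$. Also,

$$\frac1{2\beta w}-v'\le(1-hw)^2\Big(\frac1{2\beta w}-v\Big),$$

which gives the lower bound.

For (6), split the steps into at most $1+w(S_T-S_s)/\varepsilon$ consecutive blocks, each with $\sum hw\le2\varepsilon$. The process $Z/\rho$ is a Gaussian martingale. Within a block, $\rho$ retains at least a fraction $1-2\varepsilon$ of its value. By Lemma C.2, each block contributes at most

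$$2\exp\big(-(1-2\varepsilon)^2(1-\varepsilon/2)\beta wy^2\big)\le2e^{-(1-5\varepsilon)\beta wy^2}.\qquad∎$$

### B.3 Proof of Lemma A.3

Fix $x\ne x_*$ and put $z=x-(x^\top x_*)x_*\ne0$. Consider the copy from round $s$ that always plays $x_*$. Given $\mathcal F_s$, its design matrices are deterministic and its iterates are Gaussian.

Let $g'$ be $g_{s+1}$ without the term of $x_*$. The conditional mean of the error obeys (12) with the fixed vector $g_{s+1}$. Since $\|x_*\|_{V_t^{-1}}\to0$ and $S_t\to\infty$, the norm of this mean has upper limit at most $\|g'\|/\lambda$.

Let $\Sigma$ be the covariance due to the Langevin noise, and put $A=I-h_tV_t$. A step maps $\Sigma$ to at least $A\Sigma A+(h_t/\beta_1)I$. It therefore maps $D=V_t^{-1}/(2\beta_1)-\Sigma$ to at most $ADA$. An increase of $V_t$ only decreases $D$, so $\lambda_{\max}(D)_+\to0$. By Cauchy–Schwarz,

$$\|x-x_*\|^2_{V_t^{-1}}\ge\frac{\|z\|^4}{z^\top V_tz}\ge\frac{\|z\|^2}{\lambda+M_s}.$$

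So for large $t$, the variable $(x-x_*)^\top\theta_t$ has mean bounded below and variance bounded away from zero, in terms of $g'$ and $M_s$ only. If it is positive in the copy, the real process plays a suboptimal arm in $(s,t]$. Hence

$$\mathbb P(M_\infty>M_s\mid\mathcal F_s)\ge c(M_s,g')>0.$$

On $\{M_\infty=m\}$ the right side is eventually constant, while $\mathbb P(M_\infty>m\mid\mathcal F_s)\to0$ by Lemma C.1. So this event is null for every $m$. ∎

### B.4 Proof of Lemma A.4

After round $\tau$, the estimate in (3) lies in $I_a(n_a)$, and $\lambda+n\ge w_a$. By convexity, the drift moves a point at distance $D$ from this interval to distance $\bar D\le(1-h_tw_a)D$.

After the noise is added, the distance to the interval is at most the distance to the previous nearest point. The latter has the law of $|\mathcal N(\bar D,h_t/\beta)|$. This law is stochastically increasing in $\bar D\ge0$, and the noises of different coordinates are independent.

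Couple by quantiles at each step and in each coordinate. This bounds the $D^a$ by independent Markov chains. Chain $a$ has the law of the absolute value of the recursion in Lemma A.2, started from $D^a_\tau$. That recursion equals $\rho D^a_\tau+Z^a$, where $\rho\le e^{-w_a(S_t-S_\tau)}$. The greedy rule was not used, so the argument covers copies. ∎

### B.5 Proof of Lemma A.5

(a) Apply Lemma A.4 with $\tau=s$ and $n_a=N_a(s)$. By Lemma A.1, $I_a(n_a)$ is within $C\sqrt{\log t/n_a}$ of $\mu_a$, and the initial term is at most $C\sqrt{\log t}/t$. By Lemma A.2, $|Z^a_t|\le C\sqrt{\log t/n_a}$ except with probability $t^{-3}$. These probabilities are summable over all pairs $s<t$.

(b) Consider the copy from round $s$ that plays greedily among the arms other than $a$. Given $\mathcal G_s$, its coordinate $a$ is Gaussian and independent of the others. The mean tends to $\hat\mu_a(N_a(s))$, and the variance has lower limit at least $1/(2\beta(\lambda+N_a(s)))$.

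Apply Lemma A.4 to the other coordinates with $n_b=0$. It gives a $\mathcal G_0$-measurable level below which they all lie with probability at least $1/2$, for each large $t$. Hence arm $a$ is played after round $s$ with conditional probability bounded below in terms of the table and $N_a(s)$. We conclude as in Section B.3.

(c) Apply Lemma A.4 at the $n$-th pull of arm $a$, let $t\to\infty$, and then let $n\to\infty$. This gives $\theta^a_t\to\mu_a$ in probability. So $\mathbb E[1-N_1(t)/t]\to0$, and by Fatou's lemma $N_1(s)\ge s/4$ infinitely often.

Take such an $s$, large enough. By (a), $|X^1_t|\le\delta_t$ on $[2s,8s]$. Suppose that a suboptimal arm has at least $s^{2/3}$ pulls by round $r$. By (a) again, its coordinate is $\mu_a+o(1)$ at all $t\in[2s,8s]$ with $t\ge r+s^{2/3}$. So it is played at most $3s^{2/3}$ times in $[2s,8s]$.

In particular $N_1(4s)\ge s$. The argument therefore repeats with $4s$ in place of $s$, and covers all later rounds. ∎

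### B.6 Proof of Lemma A.6

Fix $\varepsilon\in(0,1)$, and let $t_n$ be the round of the $n$-th pull of arm $a$. Continue (3) after round $t_n$ with $n$ frozen. This process agrees with $\theta^a$ through round $t_{n+1}$. Let $Y_i$ be its value in round $2^it_n$, minus $\hat\mu_a(n)$.

Given $\mathcal G_{t_n}$, we have $Y_i=\rho_iY_{i-1}+G_i$ with $0\le\rho_i\le e^{-\eta_0Kn}$. The $G_i$ are independent centered Gaussians whose variances obey Lemma A.2 with $w=\lambda+n$. Hence

$$\mathbb P\big(G_i>(1+\varepsilon)\Delta_a\big)\ge\exp\big(-((1+\varepsilon)^2+o(1))\beta\Delta_a^2n\big).$$

Let $L_n=\lceil e^{(1+3\varepsilon)\beta\Delta_a^2n}\rceil$. Outside an event whose probability is summable in $n$, we have $|G_i|\le n$ for all $i\le L_n$, and $G_i>(1+\varepsilon)\Delta_a$ for some $i\le L_n$.

For large $n$ we have $Y_0\ge0$, because arm $a$ beats arm 1 in round $t_n$. So $Y_{i-1}\ge-2n$, and $Y_i\ge(1+\varepsilon)\Delta_a-o(1)$ for this $i$. The frozen process then exceeds $\mu_1+\varepsilon\Delta_a/2$.

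By (11), the real coordinate eventually never does so. Thus $t_{n+1}\le2^{L_n}t_n$ for all large $n$, and

$$\log\log t_{n+1}\le(1+3\varepsilon)\beta\Delta_a^2n+O(1).$$

Since $N_a(T)=n$ implies $T<t_{n+1}$, the lemma follows. ∎

### B.7 Proof of Lemma A.7

It suffices to treat the windows $(L^j,L^{j+2}]$. Let $\tau=\lfloor L^{j/2}\rfloor$ and $n_a=\lceil0.9\log j/(\beta\Delta_a^2)\rceil$ for $a\ne1$. By Lemma A.6, $N_a(\tau)\ge n_a$ for all $a\ne1$ and all large $j$. Apply Lemma A.4 on this event.

The interval $I_a(n_a)$ shrinks to $\mu_a$. In the window, the initial term is $O(\sqrt j\,e^{-cj})$ by Lemma A.1. So for large $j$, the event $X^a_s\ge-\Delta_a/10$ requires $|Z^a_s|>0.85\Delta_a$.

By (6) with $\varepsilon=0.01$, this happens somewhere in the window with probability at most

$$C(\log j)\,j^{-0.95\cdot0.9\cdot0.85^2}\le j^{-0.6}$$

for large $j$. The $Z^a$ are independent, so it happens for two different arms with probability at most $d^2j^{-1.2}$. This is summable. ∎

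### B.8 Proof of Lemma A.8

All probabilities are conditional on $\mathcal G_t$. Put

$$m=m_t,\qquad\ell=\sqrt{mH_t/\beta}=H_t\Delta m^2,\qquad Y_i=X_{t+i}/\ell,\qquad\bar\delta=3\delta_t/\ell.$$

Then $m\asymp t^{1/3}$, $\ell\asymp t^{-1/3}$ and $\bar\delta=O(t^{-1/6}\log t)$.

Embed the partial sums of the noise in (3), divided by $\ell$, in a standard Brownian motion $W$. Round $t+i$ ends at Brownian time $s_i=m^{-1}\sum_{l=1}^it/(t+l)$. These times are at most $1/m$ apart, and $s_i=(1-o(1))i/m$ for $i\le m\log t$.

Outside an event of probability at most $e^{-t^c}$, we have $\sup_{s\le\log t}|W(s)|\le t^{1/12}$. All iterates of the next $m\log t$ rounds are then within $\varepsilon\Delta/4$ of $\mu_1$. Indeed, up to the first violation, the total drift is $O(H_tm^2\log^2t)=o(1)$ and the total noise is $o(1)$. Hence for $i\le m\log t$,

$$Y_i\ge W(s_i)-\bar\delta-\frac{1+\varepsilon/2}{m^2}\sum_{l=0}^{i-1}\big(\lambda+N(t+l)\big).\tag{13}$$

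**Proof of (a).** Suppose that $N(t+\lceil m\rceil)\le t^{1/4}$. Then (13) gives $Y_i\ge W(s_i)-Ct^{-1/12}$ for $i\le\lceil m\rceil$.

By the reflection principle, outside an event of probability $O(t^{-1/30})$, the path $W$ hits $2t^{-1/30}$ before time $1/2$ and then stays above $t^{-1/30}$ for time $t^{-1/13}$. This period contains at least $mt^{-1/13}-1>t^{1/4}$ of the $s_i$. On $\mathcal R_t$, the arm is played in each of these rounds, which is a contradiction.

**Proof of (b).** Put $U=u+2$ and $q=(1+\varepsilon)U/2+2$. Since $N(t+l)\le t^{1/4}+l$, inequality (13) gives

$$Y_i\ge W(s_i)-(1+\varepsilon)s_i^2/2-o(1)\qquad\text{whenever }s_i\le U.$$

Suppose that $|W(s)-qs|\le1$ on $[0,U]$. Then $Y_i\ge1/2$ whenever $s_i\in[1,U]$, so $B_t\ge um$ on $\mathcal R_t$. By Lemma C.3, this condition on $W$ has probability at least $\exp(-(1+\varepsilon)^2u^3/8-Cu^2)$. Subtracting $e^{-t^c}$ leaves the stated bound when $u_0$ is large.

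**Proof of (c).** Put

$$p=u/2,\qquad J=\lceil um\rceil,\qquad\nu_j=\frac{(1-\varepsilon)j}{m^2},\qquad\chi_j=\frac{p^2}{2m}-p\nu_j.$$

Suppose that rounds $t+1,\dots,t+i$ contain $j\le J$ pulls, and $t+i<t^+$. Then $\alpha_{t+i+1}\ge(1-o(1))H_tj$. By monotonicity of (4),

$$Y_{i+1}\le\max\{Y_i,-\varepsilon\Delta/(4\ell)\}-\nu_j+\omega_{t+i+1}/\ell.\tag{14}$$

The last term is conditionally a centered Gaussian with variance at most $1/m$.

Let $i_0=0$, and let $t+i_j$ be the round of the $j$-th pull after $t$. Set $i_j=\infty$ if this pull comes after $t^+$, or if some round after $t$, up to and including it, is irregular. We must bound $\mathbb P(i_J<\infty)$. Let $J_0\le J$ be the first $j$ with $\chi_j\le0$. We treat the pulls before and after $J_0$ separately.

*Before $J_0$.* Let $\psi(y)=\cosh(p(y-\bar\delta)_+)$ and $P_j=\mathbb E[\psi(Y_{i_j});\,i_j<\infty]$, so that $P_0=1$.

If $i_j+1<i_{j+1}<\infty$, then pull $j+1$ follows a regular round without a pull. In that case (14) gives $Y_{i_{j+1}}\le\bar\delta$, where $\psi$ takes its minimum. So $\psi(Y_{i_{j+1}})\le\psi(Y_{i_j+1})$ whenever $i_{j+1}<\infty$.

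With $y=(Y_{i_j}-\bar\delta)_+$, inequality (14) gives $(Y_{i_j+1}-\bar\delta)_+\le|y-\nu_j+\omega/\ell|$. Moreover,

$$\mathbb E\cosh\big(p(y-\nu_j+\omega/\ell)\big)\le e^{p^2/(2m)}\big(e^{-p\nu_j}\cosh(py)+\sinh(p\nu_j)\big).$$

Therefore $P_{j+1}\le e^{\chi_j}P_j+2p\nu_j$ for large $t$. Since $\chi_j>0$ for $j<J_0$,

$$P_{J_0}\le(1+u^3)\exp\Big(\sum_{j<J_0}\chi_j\Big).$$

*After $J_0$.* Let $Q_j=\mathbb E[e^{pY_{i_j}};\,i_j<\infty]$, so that $Q_{J_0}\le2e^{p\bar\delta}P_{J_0}$. Put $\iota=e^{-p\varepsilon\Delta/(4\ell)}\le e^{-ct^{1/3}}$. Between pulls $j$ and $j+1$, inequality (14) gives

$$\mathbb E[e^{pY_{i+1}}\mid\mathcal G_{t+i}]\le e^{\chi_j}(e^{pY_i}+\iota).$$

For $j\ge J_0$ we have $\chi_j\le0$. Keep the factor $e^{\chi_j}$ in the first round after pull $j$, and drop it in later rounds. Optional stopping at the earlier of the next pull and $t^+$ yields $Q_{j+1}\le e^{\chi_j}Q_j+t\iota$.

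Finally, $Y_{i_J}\ge-\bar\delta$ by regularity, and $p\bar\delta=o(1)$. Hence

$$\mathbb P(i_J<\infty)\le e^{p\bar\delta}Q_J\le3(1+u^3)\exp\Big(\sum_{j<J}\chi_j\Big)+2t^2\iota.$$

The sum equals

$$\frac{p^2u}2-\frac{(1-\varepsilon)pu^2}2+o(1)=-\frac{(1-2\varepsilon)u^3}8+o(1).$$

This proves (c) when $u_0$ is large. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Lévy; see Williams, 1991). Let $(\mathcal H_k)$ be a filtration. For $E\in\mathcal H_\infty$, we have $\mathbb P(E\mid\mathcal H_k)\to\mathbf 1_E$ almost surely. If $E_k\in\mathcal H_{k+1}$, then almost surely, infinitely many $E_k$ occur if and only if $\sum_k\mathbb P(E_k\mid\mathcal H_k)=\infty$.

**Lemma C.2** (Doob's inequality for the exponential supermartingale; see Williams, 1991). Let $(G_i)_{i\le n}$ be a martingale that starts at 0 and has conditionally Gaussian increments, whose conditional variances sum to at most a constant $v$. Then $\mathbb P(\max_i|G_i|\ge y)\le2e^{-y^2/(2v)}$ for $y>0$.

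**Lemma C.3** (Cameron–Martin and small ball bounds; see Li and Shao, 2001). For a standard Brownian motion $W$, any $q\in\mathbb R$ and any $U\ge1$,

$$\mathbb P\Big(\sup_{s\le U}|W(s)-qs|\le1\Big)\ge e^{-q^2U/2}\,\mathbb P\Big(\sup_{s\le U}|W(s)|\le1\Big)\ge e^{-q^2U/2-CU}.$$
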